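# CONFORMAL VARIABLE FIXING OVER A LIBRARY OF PREDICTORS: EXACT GUARANTEES AND THE OPTIMAL NUMBER OF SOLVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal variable fixing calibrates one rounding threshold for one predictor, so that a reduced mixed-integer problem yields a near-optimal solution with probability at least $1-\alpha$. We prove the same finite-sample guarantee when the predictor, thresholds, and solver settings are all chosen on the calibration set, from a library of $N$ rules. The method runs a few randomly drawn rules and keeps the best solution. With two runs, selection costs less than $0.8\ln N$ of the $c$ calibration instances, whereas the usual corrections cost order $\sqrt{c\ln N}$. We also bound the solve time in terms of the cheapest accurate rule. For every number $L$ of solves, we then determine the exact exponential rate at which the library may grow with $c$. Our method attains this rate, and no valid procedure that accesses the test instance through a solver exceeds it.

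**Keywords:** Conformal prediction; mixed-integer optimization; variable fixing; model selection; minimax lower bounds.

## 1 INTRODUCTION

When a mixed-integer program is solved many times with changing data, a predictor can guess most of its binary variables and leave a smaller problem to the solver. Anonymous (2026), abbreviated CVF below, uses split conformal prediction to decide which guesses to keep. Its main result (CVF, Theorem 2.2 and Corollary 2.3.1) gives a solution that is always feasible and is $\epsilon$-optimal with probability at least $1-\alpha$.

That result concerns one predictor, chosen independently of the calibration set, and one nested family of restrictions. It gives no bound on the work: a single confident error can force the threshold to release almost every variable. One would therefore like to search over predictors, and over thresholds that differ between variables or regions of the parameter space.

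Such a search biases the calibration. For $N$ candidates and $c$ instances, existing corrections to the miscoverage level have order $\sqrt{(\ln N)/c}$ (Yang & Kuchibhotla, 2025; Aldirawi et al., 2026). Full conformal selection avoids a correction by retaining competing models (Liang et al., 2026), but up to $N$ models may compete.

In optimization, two feasible solutions can be compared without knowing the optimum. Running two rules therefore fails only if both fail. A second probe is known to reduce regret in online learning (Bhaskara et al., 2023). We turn this effect into an exact conformal guarantee and determine precisely how much each additional solve is worth. Appendix A discusses earlier work and the origin of our tools.

### 1.1 Contributions

- *Guarantees after selection.* Theorem 2.1 gives feasibility and $\epsilon$-optimality with probability at least $1-\alpha$ for arbitrary libraries. It needs no split of the calibration set, no nesting, and no exact solution of the restricted problems. Both guarantees of CVF are special cases.
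- *Solve time.* Corollary 2.1.1 bounds the expected solve time by a constant times that of any rule whose calibration errors leave a logarithmic margin.
- *The exact limit for $L$ solves.* Suppose some rule fails with probability at most $\rho<\alpha$. Theorem 3.1 shows that $L$ solves suffice when $(\ln N)/c$ is below an explicit constant $C_L(\alpha,\rho)$, and do not suffice above it. This constant is quadratic in $\alpha-\rho$ for one solve and linear for two or more.
- *The optimal mean number of solves.* A selection penalty of $(\ln N)/\eta$ instances is achieved with $(e^\eta-1)/\eta$ solves on average. Theorem 3.2 shows that this number cannot be lowered for any $\eta>0$.

## 2 CONFORMAL PREDICTION OVER LIBRARIES OF FIXING RULES

This section defines rules and levels, gives the calibration procedure, and states its guarantees.

### 2.1 Parametric mixed-integer programs

We use the setting of CVF. For $\theta\in\Theta$, the problem $\mathrm{MIP}_\theta$ minimizes $f_\theta$ over a nonempty set $X(\theta)$ whose first $I$ coordinates are binary. The minimum $z^\star(\theta)$ is attained. For a fixed $\epsilon\ge0$, the $\epsilon$-optimal set is

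$$X^\star_\epsilon(\theta)=\{x\in X(\theta)\mid f_\theta(x)-z^\star(\theta)\le\epsilon(|z^\star(\theta)|+1)\}.$$

A *strategy* $s\in\{0,1,?\}^I$ defines the restricted problem $\mathrm{MIP}_\theta(s)$, which imposes $x_i=s_i$ whenever $s_i\ne{?}$. It is *pure* if it fixes every binary variable.

The calibration instances $\mathcal C=(\theta_1,\dots,\theta_c)$ have known optimal values, and $\theta_{c+1}$ is the test instance. All maps are assumed measurable. We write
$$\mathrm{kl}(u,p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}.$$

### 2.2 Rules and levels

**Definition 2.1 (Rule).** A *rule* $r$ maps each $\theta$ to a point of $X(\theta)$ or to $\emptyset$. It *misses* $\theta$ if $r(\theta)\notin X^\star_\epsilon(\theta)$. It is *always feasible* if it never returns $\emptyset$. For a list $z$ of instances, $M_r(z)$ is the number of entries that $r$ misses.

A typical rule rounds a predictor to a strategy and solves the restricted problem, possibly under a node limit. The repeated solve algorithm of CVF, with any predictor and starting threshold, is an always feasible rule.

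Given a discrete prior $\pi$ on rules and $\eta>0$, define a score and a posterior by

$$S(z)=-\frac1\eta\ln\sum_r\pi(r)e^{-\eta M_r(z)},\qquad \pi(r\mid z)\propto\pi(r)e^{-\eta M_r(z)}.\tag{1}$$

The number of rules we draw is governed by

$$\Lambda(\eta)=\frac{e^\eta-1}{\eta},$$

which increases from $1$ to $\infty$. For an integer $L\ge2$, let $\eta_L$ solve $\Lambda(\eta_L)=L$, so that $\eta_2\approx1.2564$. Set $\eta_1=0$ and $y_L=(1-e^{-\eta_L})^L$. On $[0,1)$ define

$$H_L(y)=\begin{cases}\eta_L\,y/y_L & y<y_L,\\ -\ln(1-y^{1/L}) & y\ge y_L.\end{cases}$$

**Definition 2.2 (Level).** A *level* consists of a prior $\pi$, a parameter $\eta>0$, a number of draws, and an allowance $\beta$. There are two types.

- A *mean level* has $\beta=\alpha$. Its number of draws is random, lies in $\{\lfloor\Lambda(\eta)\rfloor,\lceil\Lambda(\eta)\rceil\}$, and has mean $\Lambda(\eta)$.
- A *capped level* has exactly $L\ge1$ draws and $\beta=H_L\big(\alpha(1-e^{-\eta})^L\big)/\eta$.

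A level *passes* if $S(\mathcal C)+1\le\beta(c+1)$.

We use a finite list of levels $m=1,\dots,K$, usually ordered by cost, and index their data by $m$. Level $K$ is a mean level whose prior is the point mass at an exact solver. It always passes when $\alpha\ge1/(c+1)$.

### 2.3 Conformal calibration and guarantees

**Algorithm 1** Library calibration and solve

**Require:** $\alpha\in[1/(c+1),1)$, levels $1,\dots,K$, calibration set $\mathcal C$, test instance $\theta_{c+1}$

1. Let $\hat m$ be the first level that passes.
2. Set $\mathcal M(\mathcal C)=\{m\le\hat m\mid S_m(\mathcal C)\le\beta_m(c+1)\}$.
3. Draw $J$ uniformly from $\{0,\dots,c\}$.
4. For each $m\in\mathcal M(\mathcal C)$, draw that level's number of rules independently from $\pi_m(\cdot\mid\theta_1,\dots,\theta_J)$.
5. Run each distinct drawn rule on $\theta_{c+1}$.
6. **Return** the point found with the smallest objective. If none was found, solve $\mathrm{MIP}_{\theta_{c+1}}$.

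The proof of our main guarantee is in Appendix B.1.

**Theorem 2.1.** *Let $\theta_1,\dots,\theta_{c+1}$ be exchangeable and let $\alpha\in[1/(c+1),1)$. The levels may be fixed in advance or depend on the unordered multiset $\{\theta_1,\dots,\theta_{c+1}\}$.*

*(a) Algorithm 1 always returns a feasible solution. With probability at least $1-\alpha$, some drawn rule, and hence the algorithm, returns an $\epsilon$-optimal solution.*

*(b) Level $m$ passes, so that no later level is run, whenever some rule $r$ satisfies*
$$M_r(\mathcal C)+1+\frac{\ln(1/\pi_m(r))}{\eta_m}\le\beta_m(c+1).\tag{2}$$

*(c) Suppose the instances are i.i.d. and the levels are fixed. Let $F(\mathcal C)$ be the probability, given $\mathcal C$, that the output is not $\epsilon$-optimal. Then for every $\alpha'\in(\alpha,1)$,*
$$\mathbf P\big(F(\mathcal C)\ge\alpha'\big)\le(K-1)\,e^{-(c+1)\,\mathrm{kl}(\alpha,\alpha')}.$$

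The probabilities in (a) and in $F(\mathcal C)$ include the algorithm's random draws, which are made afresh for each test instance.

**Recovering CVF.** Let level $m$ be the mean level concentrated on the repeated solve rule with the $m$th starting threshold. Then $S_m$ is a miss count. The level passes exactly when its rule succeeds on at least $\lceil(1-\alpha)(c+1)\rceil$ calibration instances, so $\hat m$ indexes the threshold that CVF selects. Smaller thresholds cannot give a better objective, and (a) becomes Corollary 2.3.1 of CVF. Its Theorem 2.2 follows in the same way for a predictor $h$, using single restricted solves at the thresholds $0$, $1/2$, and $|h_i(\theta_j)-1/2|$ for $i\le I$ and $j\le c+1$.

**Two solves.** Take $N$ always feasible rules and $K=2$. Let the first level be a mean level with uniform prior and $\eta=\eta_2$. Algorithm 1 runs at most two library rules, and nothing else, whenever

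$$\min_rM_r(\mathcal C)+1+0.8\ln N\le\alpha(c+1).$$

CVF uses $c=800$ and $\alpha=0.2$, where a single rule may miss 159 instances. The best of $10^9$ rules may miss 142.

**Large libraries.** Partition $\Theta$ into $G$ cells and let each cell use any of $N_0$ base rules. This library has $N_0^G$ members. Under the uniform prior, the score (1) is a sum over cells and the posterior is a product. The algorithm therefore needs only the $c\times N_0$ table of base misses.

Continuous thresholds are also covered. Give each of $G$ groups of variables its own threshold. At most $(I(c+1)+1)^G$ patterns of strategies occur on the $c+1$ instances. A uniform prior on representatives of these patterns can be chosen from the multiset alone, without solving the test instance.

### 2.4 Solve time

The number of draws and the cost of the rules need not be chosen in advance. Let $\pi$ be a prior on a countable library of always feasible rules. Let $w(r)\ge1$ be a known bound on the mean running time of $r$, and let $w_0\ge1$ be such a bound for the exact solver. Appendix B.2 proves the following bound.

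**Corollary 2.1.1.** *There is a list of levels, depending only on $\alpha$, $\pi$, $w$, and $w_0$, with the following property for i.i.d. instances. For every calibration set and every rule $r$ with $\pi(r)>0$ and $M_r(\mathcal C)+1<\alpha(c+1)$, the expected time spent running rules, given $\mathcal C$, is at most*
$$23\,(1+d_r)\,2^{d_r}\,w(r),\qquad d_r=\frac{\log_2(1/\pi(r))}{\alpha(c+1)-1-M_r(\mathcal C)}.$$

The overhead relative to $r$ is thus at most an absolute constant once $r$ has $\log_2(1/\pi(r))$ misses to spare. The bound does not involve $w_0$.

## 3 OPTIMALITY RESULTS

We compare Algorithm 1 with all procedures that treat the solver as an oracle.

**Definition 3.1 (Oracle procedure).** An *oracle procedure* knows the problem family, the library, and the calibration instances in full, and may randomize. It learns about the test instance only through finitely many adaptively chosen *calls*. A call runs a library rule or solves $\mathrm{MIP}_\theta(s)$ for any strategy $s$. It reports $\emptyset$ or a point with its objective value. The output must be a reported point.

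The procedure is *valid* if, for i.i.d. instances from every distribution, its output is $\epsilon$-optimal with probability at least $1-\alpha$. A call is *large* if it is not a library rule and leaves at least $I/2$ binary variables free. The procedure *overruns $L$* if it makes a large call or more than $L$ calls.

A distribution is *$\rho$-good* if some library rule misses with probability at most $\rho$.

### 3.1 A fixed number of solves

For $0<\rho<\alpha<1$ and an integer $L\ge1$, define

$$C_L(\alpha,\rho)=\min_{\alpha<a\le1}\ a\,\mathrm{kl}\Big(\frac\rho a,\Big(\frac\alpha a\Big)^{1/L}\Big).\tag{3}$$

Appendix B.3 shows that the minimum is attained and proves the next theorem.

**Theorem 3.1.** *Fix $0<\rho<\alpha<1$, an integer $L\ge1$, and $R>0$. Let $N=\lceil e^{Rc}\rceil$.*

*(a) If $R<C_L(\alpha,\rho)$, there is $\gamma>0$ such that the following holds for all large $c$. For every family and every library of at most $N$ always feasible rules, Algorithm 1 with two suitable levels is valid. Under every $\rho$-good distribution, it overruns $L$ with probability at most $e^{-\gamma c}$.*

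*(b) If $R>C_L(\alpha,\rho)$, there is $\gamma>0$ such that the following holds for all large $c$. There are a family of mixed-integer linear programs and a library of $N$ always feasible pure strategies for which every valid oracle procedure overruns $L$ with probability at least $\gamma$ under some $\rho$-good distribution.*

*Moreover, $C_1(\alpha,\rho)=\mathrm{kl}(\rho,\alpha)$, and $C_L(\alpha,\rho)\ge\eta_L(\alpha-\rho)$ for $L\ge2$.*

In the worst case, $L$ solves therefore need $(1+o(1))(\ln N)/C_L$ calibration instances as $N\to\infty$. For $\alpha=0.2$ and $\rho=0.19$, we have $C_1<0.000317$ and $C_2>0.01256$. A second solve divides the required calibration size by more than 39.

The case $L=1$ covers every oracle procedure that selects a single rule, whether by sample splitting, multiple testing, or randomization. When $C_1<R<C_2$, a valid one-call procedure must leave at least half the binary variables free with constant probability on the family in (b). On that family Algorithm 1 solves at most two linear programs, except with exponentially small probability.

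### 3.2 The mean number of solves

A procedure might try to save work by stopping early or by spending more calls on some instances. The next result, proved in Appendix B.4, shows that this cannot improve the constant $\Lambda(\eta)$.

**Theorem 3.2.** *Fix $\alpha\in(0,1)$ and $\eta>0$. Write $\rho=\alpha-\Delta$ with $0<\Delta<\alpha$, and let $N=\lceil e^{Rc}\rceil$.*

*(a) Let $0<R<\eta\Delta$. For every library of at most $N$ always feasible rules, Algorithm 1 with two suitable levels is valid. Uniformly over $\rho$-good distributions, it makes a large call with probability $o(1)$ and at most $\Lambda(\eta)+o(1)$ calls on average, as $c\to\infty$.*

*(b) Let $0<\lambda<\Lambda(\eta)$. For every sufficiently small $\Delta$, there are $R\in(0,\eta\Delta)$ and, for each $c$, a family with a library of $N$ always feasible pure strategies such that the following holds. Any valid oracle procedures whose probability of a large call is $o(1)$, uniformly over $\rho$-good distributions, make at least $\lambda-o(1)$ calls on average under some $\rho$-good distribution.*

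## 4 CONCLUSION

The guarantee of conformal variable fixing survives a search over exponentially many rules on the calibration set, provided a few of them are run at test time. Formula (3) gives the exact rate at which that search may grow.

The lower bounds concern the oracle model and do not restrict algorithms that exploit the coefficients of the test instance directly. Calibration evaluates every rule unless the library has structure, such as the product form in Section 2.3. We report no experiments.

## A RELATED LITERATURE

**Conformal prediction for optimization.** CVF is the closest work and supplies our setting. Clarke & Stellato (2026) calibrate a scalar stopping threshold for branch-and-bound. They also give a calibration-conditional bound in the style of Vovk (2012), of which Theorem 2.1(c) is a library analogue. Gollapudi et al. (2026) construct nested conformal subgraphs with bicriteria size guarantees.

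**Conformal prediction after selection.** Yang & Kuchibhotla (2025) either split the sample or lose coverage of order $\sqrt{(\ln N)/c}$. Angelopoulos (2026) and Aldirawi et al. (2026) obtain square-root bounds for general non-monotone losses on a grid, and the latter show that their rate is sharp for their selector. Wu et al. (2026) compare splitting with Bonferroni correction. Hegazy et al. (2025) use stable randomized selection, and Lützow et al. (2026) calibrate several parameters by scenario optimization. Step 2 of Algorithm 1 adapts the competing models of Liang et al. (2026). We apply that device to whole levels, so the number of solves within a level does not depend on how many rules are nearly tied.

**Learning with several attempts.** Bhaskara et al. (2023) prove $O(\ln N)$ regret with two probes, and Di Gregorio et al. (2026) treat limited noisy probes. Joshi et al. (2025) and Chakraborty & Ma (2026) obtain $\log N/\log L$ dependence when learning from demonstrations with $L$ responses. Bousquet & Zhivotovskiy (2021) obtain related fast rates through abstention. The qualitative benefit of a second attempt is due to this literature. To our knowledge, the exact conformal guarantee under condition (2), the threshold (3), and the optimality of $\Lambda(\eta)$ are new.

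**Tools.** The telescoping potential is that of Vovk (1990), and predicting from a random prefix follows Helmbold & Warmuth (1995). For $L=1$, the capped allowance uses the transform in the PAC-Bayes bound of Catoni (2007). Logarithmically distributed numbers of repetitions appear in Papernot & Steinke (2022). The ordering of levels in Appendix B.2 is in the spirit of Levin (1973). The lower bounds use a change of measure familiar from the strong converse of channel coding (Wolfowitz, 1957). They also separate feasible points in Hamming distance, as the hardness proof in CVF does.

## B PROOFS

Throughout, $n=c+1$ and $b=1-e^{-\eta}$. For a given $L$, let $\psi(x)=(1-e^{-x})^L$.

### B.1 Theorem 2.1

**Lemma B.1.** *The function $H_L$ is continuously differentiable, convex, and strictly increasing. It satisfies $H_L(0)=0$ and $H_L(\psi(x))\le x$ for $x\ge0$. For $L\ge2$, $\psi'(\eta_L)=y_L/\eta_L$.*

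*Proof.* For $L=1$, we have $H_1(y)=-\ln(1-y)$, and the claims are immediate. Let $L\ge2$.

The logarithmic derivative of $\psi(x)/x$ is $L/(e^x-1)-1/x$, which has the sign of $L-\Lambda(x)$. Thus $\psi(x)/x$ is maximized at $\eta_L$, where $\psi'(\eta_L)=y_L/\eta_L$. The second derivative $\psi''(x)$ has the sign of $Le^{-x}-1$. It is negative for $x\ge\eta_L$, because $e^{\eta_L}>\Lambda(\eta_L)=L$.

Consider the function equal to $y_Lx/\eta_L$ on $[0,\eta_L]$ and to $\psi$ afterwards. It is concave, has a continuous positive derivative, and dominates $\psi$. Its inverse is $H_L$, which gives the claims. ∎

Fix a level and a list $z=(z_1,\dots,z_n)$. Let $p_t$ be the probability that one rule drawn from $\pi(\cdot\mid z_1,\dots,z_{t-1})$ misses $z_t$. Let $\ell_t(z)$ be the probability that all of the level's draws from this posterior miss $z_t$.

**Lemma B.2.** *If $S(z)\le\beta n$, then $\sum_{t=1}^n\ell_t(z)\le\alpha n$.*

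*Proof.* Appending $z_t$ to $(z_1,\dots,z_{t-1})$ multiplies the sum in (1) by $1-bp_t$. Setting $x_t=-\ln(1-bp_t)$, we obtain
$$\sum_{t=1}^nx_t=\eta S(z).\tag{4}$$

*Mean level.* Let $Y$ have the logarithmic distribution $\mathbf P(Y=k)=b^k/(k\eta)$ for $k\ge1$. Summing the series gives $\mathbf EY=\Lambda(\eta)$ and $\mathbf E\,p_t^Y=x_t/\eta$. Let $g$ be the piecewise linear interpolation of $k\mapsto p_t^k$ on $[1,\infty)$. It is convex, so
$$\ell_t(z)=g(\Lambda(\eta))\le\mathbf E\,g(Y)=x_t/\eta.$$
By (4), $\sum_t\ell_t(z)\le S(z)\le\alpha n$.

*Capped level.* Here $\ell_t(z)=p_t^L$, so $b^L\ell_t(z)=\psi(x_t)$. Jensen's inequality, Lemma B.1, and (4) give
$$H_L\Big(\frac{b^L}n\sum_t\ell_t(z)\Big)\le\frac1n\sum_tx_t\le\eta\beta=H_L(\alpha b^L).$$
The claim follows because $H_L$ is strictly increasing. ∎

*Proof of Theorem 2.1.* (a) Feasibility follows from Step 6.

For a list $z$ of length $n$, use the levels determined by its multiset. Let $m^\star(z)$ be the first $m$ with $S_m(z)\le\beta_mn$. It exists because $S_K=0$. Write $z_{-t}$ for $z$ without its $t$th entry. That entry adds zero or one to every miss count, so
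$$S_m(z_{-t})\le S_m(z)\le S_m(z_{-t})+1.\tag{5}$$

By the right inequality, a level that passes on $z_{-t}$ has $S_m(z)\le\beta_mn$. Hence $m^\star(z)\le\hat m(z_{-t})$. The left inequality then shows that
$$m^\star(z)\in\mathcal M(z_{-t})\qquad\text{for every }t.\tag{6}$$

Insert the test instance at position $t$ to form
$$Z^t=(\theta_1,\dots,\theta_{t-1},\theta_{c+1},\theta_t,\dots,\theta_c).$$
Deleting position $t$ gives $\mathcal C$, so by (6) the algorithm runs level $m^\star(Z^t)$. Given the instances and $J=t-1$, all drawn rules therefore miss with probability at most $\ell_{m^\star(Z^t),t}(Z^t)$.

By exchangeability, each $Z^t$ has the law of $Z=(\theta_1,\dots,\theta_n)$. Thus
$$\mathbf P(\text{all drawn rules miss})\le\frac1n\,\mathbf E\sum_{t=1}^n\ell_{m^\star(Z),t}(Z)\le\alpha,$$
where the last step is Lemma B.2. If one of the points found is $\epsilon$-optimal, so is the one with the smallest objective.

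(b) Keeping only the term of $r$ in (1) gives $S_m(\mathcal C)\le M_r(\mathcal C)+\ln(1/\pi_m(r))/\eta_m$.

(c) Define
$$\mu_{m,t}=\mathbf E[\ell_{m,t}(Z)\mid\theta_1,\dots,\theta_{t-1}],\qquad\bar\mu_m=\frac1n\sum_{t=1}^n\mu_{m,t}.$$
Given $\mathcal C$, all draws of level $m$ miss a fresh instance with probability $\bar\mu_m$. Hence $F(\mathcal C)\le\bar\mu_{\hat m}$, and $\bar\mu_K=0$.

Fix $m<K$ and $\tau>0$, and put $\kappa=1-e^{-\tau}$. Since $e^{-\tau\ell}\le1-\kappa\ell$ for $\ell\in[0,1]$, successive conditioning gives
$$\mathbf E\prod_{t=1}^n\frac{e^{-\tau\ell_{m,t}(Z)}}{1-\kappa\mu_{m,t}}\le1.$$

If level $m$ passes, then (5) and Lemma B.2 give $\sum_t\ell_{m,t}(Z)\le\alpha n$. If also $\bar\mu_m\ge\alpha'$, the AM–GM inequality shows that the product is at least $e^{-\tau\alpha n}(1-\kappa\alpha')^{-n}$. With $e^{-\tau}=\alpha(1-\alpha')/(\alpha'(1-\alpha))$, this equals $e^{n\,\mathrm{kl}(\alpha,\alpha')}$. Markov's inequality and a union bound over $m<K$ finish the proof. ∎

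### B.2 Corollary 2.1.1

*Proof.* For integers $i\ge1$ and $j\ge0$, let $v(i,j)=i\,2^{i+j}$. Form a mean level for each pair with $v(i,j)<w_0$ and $\pi\{w\le2^j\}>0$. It uses $\eta=i\ln2$ and the prior $\pi$ conditioned on $\{w\le2^j\}$. There are finitely many such levels. Order them by $v$, and append the exact solver with value $v=w_0$.

Given $\mathcal C$, the drawn rules are independent of the test instance. Level $(i,j)$ therefore takes expected time at most
$$\Lambda(i\ln2)\,2^j\le\frac{v(i,j)}{i^2\ln2}.$$

Let $V$ be the value of level $\hat m$. For fixed $i$, the values $v(i,j)\le V$ sum to at most $2V$. The exact solver is run only if $V=w_0$, since all rules are always feasible. The total expected time is thus at most
$$\frac{2V}{\ln2}\sum_{i\ge1}i^{-2}+V\le5.75\,V.$$

For the rule $r$, take $i=\lfloor d_r\rfloor+1$ and $j=\lceil\log_2w(r)\rceil$. If $v(i,j)<w_0$, this level is in the list and satisfies (2), so $V\le v(i,j)$. Otherwise $V\le w_0\le v(i,j)$. Finally, $v(i,j)\le4(1+d_r)2^{d_r}w(r)$. ∎

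### B.3 Theorem 3.1

We first show that the allowance of a capped level is dual to (3).

**Lemma B.3.** *Let $\Psi(\eta)=H_L(\alpha\psi(\eta))-\eta\rho$. The minimum in (3) is attained and equals $\max_{\eta>0}\Psi(\eta)$. Moreover, $C_1=\mathrm{kl}(\rho,\alpha)$, and $C_L\ge\eta_L(\alpha-\rho)$ for $L\ge2$.*

*Proof.* For $a\in(\alpha,1]$, put $u=\rho/a$ and $p=(\alpha/a)^{1/L}$. Then $0<u<p<1$. For $\eta>0$, let $u_\eta=pe^{-\eta}/(1-bp)$. Direct expansion gives
$$\mathrm{kl}(u,p)=\mathrm{kl}(u,u_\eta)-\eta u-\ln(1-bp).\tag{7}$$
By Lemma B.1,
$$-a\ln(1-bp)\ge aH_L\big((bp)^L\big)\ge H_L\big(a(bp)^L\big)=H_L(\alpha b^L).$$
Hence $a\,\mathrm{kl}(u,p)\ge\Psi(\eta)$ for all $a$ and $\eta$. It remains to find a pair giving equality.

The function $\Psi$ is continuously differentiable on $[0,\infty)$ and tends to $-\infty$. For $L=1$, we have $\Psi'(0)=\alpha-\rho>0$. For $L\ge2$, Lemma B.1 gives $\Psi(\eta)\le(\alpha-\rho)\eta$, with equality at $\eta_L$, and $\Psi'(\eta_L)=\alpha-\rho>0$. In both cases $\Psi$ has a maximizer $\eta>\eta_L$.

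At this maximizer, put $y=\alpha b^L$ and $a=y/\max(y,y_L)$. Since $\max(y,y_L)<b^L$, we have $\alpha<a\le1$. The corresponding $p$ satisfies $(bp)^L=\max(y,y_L)$. Because $H_L$ is linear on $[0,y_L]$ and continuously differentiable,
$$H_L(y)=-a\ln(1-bp),\qquad H_L'(y)=\frac{(bp)^{1-L}}{L(1-bp)}.$$
Using $\alpha=ap^L$, stationarity becomes
$$0=\Psi'(\eta)=H_L'(y)\,\alpha Lb^{L-1}e^{-\eta}-\rho=au_\eta-\rho.$$
Thus $u=u_\eta$, and (7) gives $a\,\mathrm{kl}(u,p)=\Psi(\eta)$.

For $L=1$ this construction has $a=1$, so $C_1=\mathrm{kl}(\rho,\alpha)$. For $L\ge2$, we have $C_L\ge\Psi(\eta_L)=\eta_L(\alpha-\rho)$. ∎

**The hard family.** Let $I=2^k\ge N$. Choose $N$ distinct linear forms on $\mathbf F_2^k$, and let $v^1,\dots,v^N\in\{0,1\}^I$ be their tables of values. Any two differ in exactly $I/2$ coordinates. For $\theta\in\{0,1\}^N$, with coordinates $\theta(s)$, consider

$$\begin{array}{ll}\text{minimize}&(1+\epsilon)\sum_{s=1}^N\theta(s)\,\xi_s\\ \text{subject to}&x=\sum_s\xi_sv^s,\quad\sum_s\xi_s=1,\quad\xi\ge0,\quad x\in\{0,1\}^I.\end{array}$$

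Binary vectors are extreme points of the cube, so the feasible points are exactly $(v^s,e_s)$, where $e_s$ is the $s$th unit vector. Rule $s$ uses the pure strategy $v^s$. It misses exactly when $\theta(s)=1$ and $\theta\ne\mathbf 1$.

A call that is not large is compatible with at most one $v^s$, and which one does not depend on $\theta$. Such a call either reports $\emptyset$, or reports that point and reveals only $\theta(s)$. In the latter case we say that it *queries* $s$.

Fix $a\in(0,1]$ and $0<u<p<1$. For $r\in\{1,\dots,N\}$, define a distribution $\mathbf Q_r$ as follows.

- With probability $1-a$, the instance is *easy* and equals $\mathbf 1$.
- With probability $a$, it is *hard* and has independent Bernoulli coordinates. Coordinate $r$ has mean $u$, and all others have mean $p$.

Under $\mathbf Q_r$, rule $r$ misses with probability at most $au$.

**Lemma B.4.** *Let $R>a\,\mathrm{kl}(u,p)$ and $N=\lceil e^{Rc}\rceil$. Draw $r$ uniformly, and then draw all instances independently from $\mathbf Q_r$. For a valid oracle procedure, let $W$ be the number of calls and $B$ the event of a large call. For fixed $L$, as $c\to\infty$,*
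$$\alpha+\mathbf P\big(B\cup\{W>L\}\big)\ge ap^L-o(1),\tag{8}$$
$$\alpha+\mathbf P(B)\ge a-a(1-p)\,\mathbf EW-o(1).\tag{9}$$
*The error terms do not depend on the procedure.*

*Proof.* Let $\omega$ denote the procedure's random bits. Define its *reference run* as its run on the test instance $\mathbf 1$, stopped when it terminates or is about to make a large call. Let $s_1,\dots,s_T$ be the distinct indices queried in this run, in order. They depend only on $(\mathcal C,\omega)$. Put $T_j=\min(T,j)$, and let $D$ be the event $r\notin\{s_1,\dots,s_{T_c}\}$.

*The good rule is rarely found.* Let $\mathbf Q_0$ be defined like $\mathbf Q_r$, with $u$ replaced by $p$. Augment the calibration instances with their easy or hard labels. The log-likelihood ratio of this sample between $\mathbf Q_r$ and $\mathbf Q_0$ is a sum of $c$ bounded i.i.d. terms. Under $\mathbf Q_r$, these terms have mean $a\,\mathrm{kl}(u,p)$, and their law does not depend on $r$ or $N$.

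Choose $R'$ strictly between this mean and $R$. By Chebyshev's inequality, the likelihood ratio exceeds $e^{R'c}$ with probability $O(1/c)$. Changing measure on the complementary event gives
$$1-\mathbf P(D)\le O(1/c)+\frac{e^{R'c}}N\sum_{s=1}^N\mathbf P_0\big(s\in\{s_1,\dots,s_{T_c}\}\big)\le O(1/c)+c\,e^{-(R-R')c}=o(1).$$

*Comparison with the actual run.* For $j\le c$, let $E_j$ be the event that the test instance $\theta$ is hard, $\theta\ne\mathbf 1$, and $\theta(s_i)=1$ for all $i\le T_j$. Given $r$, the test instance is independent of $(\mathcal C,\omega)$. Therefore
$$\mathbf P(E_j)\ge a\,\mathbf E\big[p^{T_j}\mathbf 1_D\big]-p^{N}.\tag{10}$$

On $E_j$, the actual run follows the reference run until it terminates, makes a large call, or queries a $(j+1)$st distinct index. If $T\le j$, it therefore makes a large call or returns a point that is not $\epsilon$-optimal. If $T>j$, then $W>j$. By validity, the output fails to be $\epsilon$-optimal with probability at most $\alpha$. Taking $j=L$ in (10) and using $p^{T_L}\ge p^L$ proves (8).

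Now take $j=c$. Each coordinate of a hard instance equals one with probability at most $p$, so $\mathbf P(E_c\cap\{T>c\})\le p^c$. Hence
$$\alpha+\mathbf P(B)\ge a\,\mathbf E\big[p^{T_c}\mathbf 1_D\big]-o(1).\tag{11}$$

For $i\le T_c$, the actual run queries $s_i$ whenever $\theta(s_1)=\dots=\theta(s_{i-1})=1$. On $D$, this has conditional probability $1-a+ap^{i-1}\ge p^{i-1}$. Summing over $i$ gives
$$(1-p)\,\mathbf EW\ge\mathbf P(D)-\mathbf E\big[p^{T_c}\mathbf 1_D\big].$$
Together with (11), this proves (9). ∎

*Proof of Theorem 3.1.* (a) By Lemma B.3, choose $\eta,\zeta>0$ with $\Psi(\eta)=R+2\eta\zeta$. Use a capped level with $L$ draws, parameter $\eta$, and uniform prior, followed by the exact solver. Validity follows from Theorem 2.1(a).

Let $r$ miss with probability at most $\rho$. By Hoeffding's inequality, $M_r(\mathcal C)\le(\rho+\zeta)c$ except with probability $e^{-2\zeta^2c}$. On this event, since $\ln N\le Rc+\ln2$,
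$$\eta\big(M_r(\mathcal C)+1\big)+\ln N\le c\,H_L(\alpha b^L)-\eta\zeta c+\eta+\ln2.$$
For large $c$ this implies (2). The first level then passes, and the algorithm runs at most $L$ library rules and nothing else.

(b) Take a minimizer $a$ in (3) and set $u=\rho/a$. By continuity, there is $p\in((\alpha/a)^{1/L},1)$ with $a\,\mathrm{kl}(u,p)<R$. Every $\mathbf Q_r$ is $\rho$-good. By (8), the overrun probability averaged over $r$ is at least $ap^L-\alpha-o(1)$. For large $c$, some $\mathbf Q_r$ therefore has overrun probability at least $\gamma=(ap^L-\alpha)/2>0$.

The final assertions of the theorem are part of Lemma B.3. ∎

### B.4 Theorem 3.2

*Proof.* (a) Use a mean level with parameter $\eta$ and uniform prior, followed by the exact solver. Validity follows from Theorem 2.1(a). Since $\rho+R/\eta<\alpha$, Hoeffding's inequality shows that (2) holds with probability $1-o(1)$, uniformly over $\rho$-good distributions. The first level makes at most $\Lambda(\eta)$ calls on average. The only other possible call is the exact solve, which occurs only when the first level does not pass.

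(b) Since $\lambda<\Lambda(\eta)<e^\eta$, we may set
$$t=\frac{\Delta}{e^\eta-\lambda},\qquad a=\alpha+\lambda t,\qquad q=\frac ta,\qquad p=1-q,\qquad u=1-e^\eta q.$$
For small $\Delta$, we have $a\le1$ and $0<u<p<1$. Also $au=\alpha-\Delta$, so every $\mathbf Q_r$ on the hard family is $\rho$-good.

As $\Delta\to0$,
$$\mathrm{kl}(u,p)=\mathrm{kl}(e^\eta q,q)=q\,(\eta e^\eta-e^\eta+1)+O(q^2).$$
It follows that
$$\frac{a\,\mathrm{kl}(u,p)}{\Delta}\longrightarrow\eta\,\frac{e^\eta-\Lambda(\eta)}{e^\eta-\lambda}<\eta.$$
For every sufficiently small $\Delta$, we can therefore choose $R$ with $a\,\mathrm{kl}(u,p)<R<\eta\Delta$.

Fix such $\Delta$ and $R$, and let $c\to\infty$. By assumption $\mathbf P(B)=o(1)$, and $a(1-p)=t$. Inequality (9) then gives
$$t\,\mathbf EW\ge a-\alpha-o(1)=\lambda t-o(1).$$
The expectation averages over $r$, so the mean number of calls is at least $\lambda-o(1)$ under some $\mathbf Q_r$. ∎
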